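# How Far Buffer Thresholds Extend: Media Streaming over Channels with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Priority policies for video streaming are easy to represent when they are thresholds in the playout buffer. We ask how much of this structure survives when a Markov channel is added to the constrained MDP of Bura et al. We consider nonempty buffers and costs that are constant during playout. On a positively correlated two-state channel, the optimal policy is a threshold in one channel state and an interval in the other. If the channel matrix has an eigenvalue outside $[0,1]$, suitable service rates and a large buffer force arbitrarily many switches. On random-walk channels, every finite pattern of actions occurs.

We then quantify the loss from using thresholds, under a discounted priority budget and with quality of experience (QoE) measured by the time before a session's first stall. For buffer size $L$ and positively correlated two-state channels, the worst-case loss is exactly a factor $L$, both in budget and in QoE. For $H$-state birth–death channels it is at least $\binom{L+H-2}{H-1}$. These lower bounds use a playout rate close to one and a small budget.

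## 1 Introduction

An access point that carries many video sessions can give priority to only a few of them. Bura et al. [1] model this choice as a constrained Markov decision process (CMDP) whose client state consists of the buffer length and the stall count. Their structural theorem says that a client should receive priority when its buffer is below a threshold. This is their reason for representing the policy by a single logistic neuron. They also remark that an independently evolving channel state can be added with no change to the analysis.

Wireless channels have memory, so much depends on this extension. Is one threshold per channel state enough? If it is not, what replaces it, and how much does a threshold policy lose?

To see what can go wrong, consider two clients in a long fade, during which priority service just keeps up with playout. Carrying either client through the fade takes the same number of priority slots. A client with a full buffer then plays for a long time, while a client with one packet stalls soon after the fade ends. Scarce priority should therefore go to the *fuller* buffer. Our goal is to find the extent of this effect.

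### 1.1 Main Results

We first determine the shape of the optimal policy on nonempty buffers, for costs that are constant during playout. Thresholds are optimal on memoryless channels. On a positively correlated two-state (Gilbert–Elliott) channel, one extra cutoff per stall count suffices (Theorem 1).

We next show that this does not extend much further. If the channel matrix has a negative or non-real eigenvalue, the number of switches is unbounded over service rates and buffer sizes. This completes the classification of two-state channels and covers arbitrarily slow three-state cycles. A random-walk channel with $2\ell+1$ states can force any prescribed actions on the first $\ell$ buffer levels (Theorem 2).

Finally, we compute the price of thresholds for the first-stall QoE and the discounted budget. On a positively correlated two-state channel, mixtures of thresholds match the optimum when given $L$ times the budget (Theorem 3). No smaller factor works, even for general monotone randomized policies. With $H$ channel states the factor can approach $\binom{L+H-2}{H-1}$. Already with two states, hard and logistic thresholds can lose almost a quarter of the whole QoE range (Theorem 4).

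All our examples satisfy the rate and cost assumptions of [1] in every channel state. The threshold theorem of [1] therefore does not extend to Markov channels.

### 1.2 Related Work

Singh and Kumar [2, 3] prove threshold results for a streaming model with deterministic playout, and [2, Section VIII] asserts an extension to Markov fading. Their model differs from that of [1], and we make no claim about it. The first interruption is used as a QoE criterion in [4]. For queues with Markov-modulated arrivals, Kumar, Lewis and Topaloglu [5] give examples in which monotonicity in the *modulating state* fails while monotonicity in the queue length holds.

The closest earlier phenomenon comes from insurance. Jiang and Pistorius [6] show that barrier dividend strategies are optimal when the drift is positive in every regime. They also solve a two-regime case with a small negative drift, where the value function is not concave and a firm with low reserves is liquidated. Abandoning low reserves in the bad regime thus already appears in their work, as does the use of a linear equation for the second derivative. Finiteness of the number of switching boundaries in a related dividend model is proved in [7].

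We know of no earlier classification or worst-case loss bound for the streaming problem with a Markov channel. Our counting of sign components is in the spirit of discrete nodal domain theorems [8].

## 2 Problem Formulation

We use the model of [1] with an observed channel state.

**State:** A client has state $s=(x,y,h)$. The buffer is $x\in\{0,\dots,L\}$ and the stall count is $y\in\{0,\dots,M\}$, with $M\ge1$. The channel $h$ is an irreducible Markov chain with $H$ states and matrix $P$, independent of the actions and of all other randomness.

**Actions:** Action $1$ is priority service and action $2$ is ordinary service. Under action $a$, the arrival in a slot is $A\sim\mathrm{Bernoulli}(\mu_a(h))$. The playout is an independent $B\sim\mathrm{Bernoulli}(\beta)$ with $0<\beta<1$. We require
$$\mu_1(h)>\max\{\beta,\mu_2(h)\}\qquad\text{for every }h.$$

**State Transition Structure:** With probability $\alpha\in(0,1)$ the session terminates and $(x,y)$ resets to $(0,0)$. Otherwise the buffer becomes $\min\{(x+A-B)^+,L\}$. A move from $x=1$ to $x=0$ is a stall and raises $y$ to $y^+=\min\{y+1,M\}$.

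**Cost Structure:** The cost of a slot depends on the old and new values of $(x,y)$.

**Assumption 1.** *Every transition between nonempty buffers at stall count $y$ has the same cost $c_y$. Termination has the same cost in all states.*

Stall onsets and slots with an empty buffer may have arbitrary costs. Theorems 2–4 concern the *first-stall cost*. Here $M=1$, termination is free, and every other transition from stall count $y$ costs $y/(1-\alpha)$. This cost satisfies Assumption 1 and conditions A1–A3 of [1]. The expected cost of a slot is $y$.

**Relaxed CMDP:** Fix a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. Let $J_c^\pi$ be the expected discounted cost and $J_g^\pi$ the expected discounted number of priority slots. We minimize $J_c^\pi$ subject to $J_g^\pi\le K$. For the first-stall cost this is the same as maximizing the QoE
$$Q(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^t\mathbf 1\{y_t=0\}=1-(1-\gamma)J_c^\pi\in[0,1].$$

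For a price $\lambda\ge0$, let $J^*$ be the optimal value function of $J_c+\lambda J_g$. Let $\pi_\lambda$ be the optimal policy that takes action $1$ exactly where it is the only optimal action. Its *priority sets* are
$$I(y,h)=\{x\ge1:\pi_\lambda\text{ takes action }1\text{ at }(x,y,h)\}.$$

**Policy Classes:** We restrict the probability of priority at levels $x\ge1$ in three ways.

- A *threshold* policy uses $\mathbf 1\{x\le f(y,h)\}$.
- A *logistic* policy uses $1/(1+e^{x-f(y,h)})$, the soft threshold of [1].
- A *monotone* policy uses any probability that is nonincreasing in $x$ for each $(y,h)$.

The action at $x=0$ is free in all three classes. A *mixture* draws one policy at time zero, independently of the initial state. We write $Q_{\rm thr}(K)$, $Q_{\rm soft}(K)$ and $Q_{\rm mon}(K)$ for the supremum of the QoE over mixtures with expected usage at most $K$. They refer, respectively, to threshold policies, threshold or logistic policies, and monotone policies. The unrestricted optimum is $Q^*(K)$. All four functions are nonnegative and concave.

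With $N$ identical clients and a shared budget $NK$, any assignment of policies to clients is a mixture. So is any average over the iterates of an algorithm. We therefore state all results for one client.

**Notation:** Let $\delta=\gamma(1-\alpha)$, $\Delta_h=\mu_1(h)-\mu_2(h)$ and $d^\pi(s)=\sum_t\gamma^t\Pr^\pi(s_t=s)$. We use the performance difference lemma [9]. For stationary policies $\pi,\pi'$ in a finite discounted MDP with expected one-step cost $c(s,a)$, it states that
$$J^{\pi'}(\rho)-J^\pi(\rho)=\sum_{s,a}d^{\pi'}(s)\pi'(a|s)\big(c(s,a)+\gamma\mathbb E[J^\pi(s')\mid s,a]-J^\pi(s)\big).\tag{1}$$

## 3 Structure of the Optimal Policy

Fix $\lambda$ and $y$, and let $c_y'$ be the cost of a stall onset. Define
$$\Phi(x,h)=-J^*(x,y,h)\quad(1\le x\le L),\qquad \Phi(0,h)=-J^*(0,y^+,h)-\frac{c_y'-c_y}{\gamma},$$
and set $\Phi(x,h)=\Phi(L,h)$ for $x>L$. Treating these as vectors indexed by $h$, put
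$$W(x)=P\Phi(x),\qquad v(x)=\Phi(x+1)-\Phi(x),\qquad w(x)=Pv(x),$$
$$m(x)=\beta w(x-1)+(1-\beta)w(x),\qquad D(x)=w(x-1)-w(x).$$
Thus $m$ is the value of one more arrival, and $D$ measures concavity. Note that $w(L)=m(L+1)=D(L+1)=0$ and
$$m(x)-m(x+1)=\beta D(x)+(1-\beta)D(x+1).\tag{2}$$

Under action $a$ we have $\mathbb E\,W(x+A-B)=W(x)-\beta w(x-1)+\mu_a m(x)$. Hence, for $1\le x\le L$, the Bellman equation reads
$$\Phi(x,h)=r(h)+\delta\big[W(x,h)-\beta w(x-1,h)+F_h(m(x,h))\big],\tag{3}$$
where
$$F_h(m)=\mu_2(h)m+\Delta_h(m-\theta_h)^+,\qquad \theta_h=\frac{\lambda}{\delta\Delta_h}.$$
The term $r(h)$ collects the playout cost and the termination terms. By Assumption 1 it does not depend on $x$. Action $1$ improves on action $2$ by $\delta\Delta_h(m-\theta_h)$, so
$$I(y,h)=\{x:m(x,h)>\theta_h\}.$$

For the first-stall cost, $J^*(x,1,h)$ does not depend on $x$, and $I(1,h)$ is empty. At $y=0$ we add $J^*(0,1,h)$ to $\Phi(\cdot,h)$. This leaves $v,w,m,D$ unchanged and gives
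$$r\equiv1,\qquad \Phi(0,\cdot)=0,\qquad \Phi(x,\cdot)\ge1\ \text{ for }x\ge1.\tag{4}$$

### 3.1 Interval Structure

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\lambda\ge0$ and $y$.*

*(a) If all rows of $P$ are equal, every $I(y,h)$ has the form $\{1,\dots,f\}$, possibly empty.*

*(b) If $H=2$ and $\det P>0$, one of the two priority sets has this form and the other is an interval.*

The proof rests on two lemmas. Call a channel state $h$ *regular* if no negative entry of $D(1,h),\dots,D(L,h)$ precedes a positive one.

**Lemma 1.** *For each $h$ there are $\nu_1,\dots,\nu_L\in[0,1]$ such that*
$$v(x,h)=\delta\big[(1-\nu_x)m(x,h)+\nu_x m(x+1,h)\big],\qquad 1\le x\le L.\tag{5}$$
*Moreover, for $2\le x\le L$,*
$$v(x-1,h)-v(x,h)=\delta\sum_{z=1}^L T_h(x,z)D(z,h),\tag{6}$$
*where $T_h\ge0$, $T_h(x,z)=0$ for $|x-z|>1$, and $\sum_{x=2}^LT_h(x,z)\le1$.*

**Lemma 2.** *In case (a), every channel state is regular. In case (b), either both states are regular, or they can be named $b,\bar b$ so that, for some $1\le j<L$,*
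$$D(x,b)<0\ \ (x\le j),\qquad D(x,b)\ge0\ \ (x>j),\qquad D(\cdot,\bar b)\ge0.\tag{7}$$

Both lemmas are proved in Appendix A.1.

*Proof of Theorem 1.* Let $h$ be regular. By (2), $m(\cdot,h)$ is first nonincreasing and then nondecreasing. The second part ends at $m(L+1,h)=0\le\theta_h$, so it contains no priority level. Hence $I(y,h)$ is an initial segment.

In situation (7), the state $\bar b$ is regular. By (2), $m(\cdot,b)$ is first nondecreasing and then nonincreasing, so $I(y,b)$ is an interval. ∎

### 3.2 Channels with No Bounded Structure

**Theorem 2.** *Take the first-stall cost, and fix any $\beta\in(0,1)$ and $\ell\ge1$. In each case below one can choose $L,\alpha,\gamma,\mu_1,\mu_2$ and $\lambda>0$ with the stated property.*

*(a) Let $P$ have an eigenvalue outside $[0,1]$. Then, for some $h$ and levels $1\le x_0<\dots<x_\ell$, the optimal action at $(x_i,0,h)$ is unique and alternates with $i$.*

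*(b) Let $P$ be the walk on $\{-\ell,\dots,\ell\}$ that moves to each neighbor with probability $\omega\in(0,1/4]$ and otherwise stays. Let $(a_1,\dots,a_\ell)\in\{1,2\}^\ell$ be arbitrary. Then $a_x$ is the unique optimal action at $(x,0,0)$ for $1\le x\le\ell$, and both service rates are strictly increasing in $h$.*

The second eigenvalue of a two-state channel is $\det P$. So the number of switches on such a channel is bounded over all instances if and only if $\det P\ge0$. Part (a) also applies to every lazy directed three-cycle, however slowly it moves.

We keep all service rates close to $\beta$, so that the buffer behaves like an uncontrolled walk. Let $\tau$ be the time to reach $0$ from $1$ for the walk that moves up and down with probability $\beta(1-\beta)$ each. Put $\Gamma=\mathbb E[P^\tau]$, and for a vector $\psi$ define
$$\chi_\psi(x)=\big(\beta I+(1-\beta)\Gamma\big)(I-\Gamma)\,\Gamma^{x-1}P\psi .$$

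**Lemma 3.** *For every $P$, $\beta$, $\ell$ and $\psi\in\mathbb R^H$, there are a first-stall instance with $L>\ell$ and a price $\lambda>0$ with the following properties. Both service rates are increasing affine functions of $(I-P)\psi$. For $1\le x\le\ell$, the unique optimal action at $(x,0,h)$ is $1$ if $\chi_\psi(x,h)>0$, and is $2$ if $\chi_\psi(x,h)<0$.*

The lemma is proved in Appendix A.2.

*Proof of Theorem 2.* Let $P\varphi=z\varphi$ with $z\notin\{0,1\}$, and put $\xi=\mathbb E z^\tau$. Conditioning on the first step of the walk gives
$$\xi=z\,\big(\beta+(1-\beta)\xi\big)\big(1-\beta+\beta\xi\big).$$
It follows that $\xi\notin\{0,1\}$, that neither bracket vanishes, and that $\xi$ determines $z$. It also follows that $\xi>0$ implies $z>0$. Since $\Gamma\varphi=\xi\varphi$,
$$\chi_\varphi(x,h)=C_z\,\xi^{x-1}\varphi(h),\qquad C_z=z(1-\xi)\big(\beta+(1-\beta)\xi\big)\ne0.\tag{8}$$

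(a) Take $z\notin[0,1]$. Then $\vartheta=\arg\xi\in(0,2\pi)$. Choose $h$ and scale $\varphi$ so that $C_z\varphi(h)=1$. For $\psi=\operatorname{Re}\varphi$ we get $\chi_\psi(n+1,h)=|\xi|^n\cos n\vartheta$. The sequence $\cos n\vartheta$ has bounded partial sums and does not tend to zero, so it takes both strict signs infinitely often. Apply Lemma 3 on a range of levels that contains $\ell$ sign changes.

(b) Here $H=2\ell+1$. For $1\le i\le\ell$, the vector $\varphi_i(h)=\cos(2\pi ih/H)$ is an eigenvector with eigenvalue $1-2\omega(1-\cos(2\pi i/H))\in(0,1)$. These eigenvalues are distinct, and hence so are the corresponding $\xi_i$. Since $\varphi_i(0)=1$, equation (8) and the Vandermonde determinant give a linear combination $\psi_0$ of the $\varphi_i$ with
$$\chi_{\psi_0}(x,0)=3-2a_x,\qquad 1\le x\le\ell.$$

Let $\psi_1$ be the unique zero-mean solution of $((I-P)\psi_1)(h)=h$. By symmetry it is odd. Both $P$ and $\Gamma$ preserve odd vectors, so $\chi_{\psi_1}(x,0)=0$. For large $C$, the vector $(I-P)(\psi_0+C\psi_1)$ is strictly increasing. Apply Lemma 3 to $\psi_0+C\psi_1$. ∎

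## 4 The Price of Threshold Policies

Throughout this section the cost is the first-stall cost.

### 4.1 Upper Bound for Two-State Channels

**Theorem 3.** *If $H=2$ and $\det P\ge0$, then for every initial distribution and every $K\ge0$,*
$$Q_{\rm thr}(LK)\ge Q^*(K)\qquad\text{and}\qquad Q_{\rm thr}(K)\ge Q^*(K)/L.$$

The idea is to extend the priority interval down to level $1$. The next lemma shows that each added priority slot earns at least a fraction $1/L$ of its price. It is proved in Appendix A.3.

**Lemma 4.** *Let $H=2$ and $\det P>0$. Suppose that $1\le x<z$, $x\notin I(0,b)$ and $z\in I(0,b)$. Then $m(x,b)\ge(x/L)\,\theta_b$.*

*Proof of Theorem 3.* Fix $\lambda\ge0$. Obtain $\pi'$ from $\pi_\lambda$ by extending every nonempty priority set down to level $1$. By Theorem 1, $\pi'$ is a threshold policy. By Lemma 4, at each modified state action $1$ is worse than the optimal action by
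$$\lambda-\delta\Delta_b\,m(x,b)\le(1-1/L)\lambda.$$
Every visit to such a state is counted in $J_g^{\pi'}$. So (1) gives
$$J_c^{\pi'}+\lambda J_g^{\pi'}\le\min_\pi\big(J_c^\pi+\lambda J_g^\pi\big)+(1-1/L)\lambda J_g^{\pi'}.$$
Let $J_c^*(K)$ be the optimal cost at budget $K$. The minimum above is at most $J_c^*(K)+\lambda K$. Therefore
$$J_c^{\pi'}+\frac{\lambda}{L}\big(J_g^{\pi'}-LK\big)\le J_c^*(K).$$

Minimizing cost over mixtures of the finitely many threshold policies, with budget $LK$, is a feasible linear program. The last inequality bounds its dual function by $J_c^*(K)$ at every multiplier $\lambda/L\ge0$. Strong duality gives the first claim. The second follows because concavity and nonnegativity imply $Q_{\rm thr}(LK)\le LQ_{\rm thr}(K)$. ∎

### 4.2 Lower Bounds

**Theorem 4.** *Let $L\ge2$, $H\ge2$ and $1\le R<\binom{L+H-2}{H-1}$. There is an instance with an $H$-state birth–death channel, with $\mu_2$ strictly increasing in $h$, and with $\det P>0$ if $H=2$, for which (a) and (b) hold.*

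*(a) If the session starts at $(x,y)=(0,0)$ with a stationary channel, then $Q_{\rm mon}(RK)<Q^*(K)$ for some $K>0$.*

*(b) For some initial distribution and some $K>0$, we have $R\,Q_{\rm mon}(K)<Q^*(K)$.*

*(c) Separately, for every $\varepsilon>0$ there are an instance with $H=2$, $\det P>0$ and $L$ large, an initial distribution, and $K>0$ such that $Q_{\rm soft}(K)\le Q^*(K)-\tfrac14+\varepsilon$.*

For $H=2$ the binomial coefficient equals $L$. Both factors in Theorem 3 are therefore optimal, and the interval in Theorem 1(b) cannot be replaced by a threshold.

**Construction:** Let $k=H-1$. Channel state $0$ is a fade, and states $1,\dots,k$ are stages of recovery. For small parameters $\sigma,p,\zeta,\eta>0$, put
$$q_k=1/\sigma,\qquad q_j=(k-j)\sigma^{-(k+1)}\quad(1\le j<k),$$
$$\gamma=1-\zeta,\quad \alpha=\eta,\quad\beta=1-\eta,\quad\mu_1\equiv1,\quad\mu_2(0)=0,\quad\mu_2(j)=1-\zeta q_j\ \ (j\ge1).$$
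The nonzero off-diagonal entries of $P$ are
$$P(0,1)=p,\qquad P(j,j+1)=\zeta\sigma q_j\ \ (1\le j<k),\qquad P(j,j-1)=\eta\ \ (1\le j\le k).$$

For fixed $\sigma,L,k$, we write $o(1)$ for a quantity that becomes arbitrarily small, uniformly over stationary policies, when $p$, then $\zeta$, then $\eta$ are chosen small enough. Let $\pi^0$ be the policy that never gives priority. For a stationary policy $\pi$, let $\pi_x$ be its probability of priority at $(x,0,0)$. Let $U_x=\pi_x\,d^\pi(x,0,0)$ be its usage at that state.

**Lemma 5.** *There is a function $u:\{1,\dots,L\}\to(0,1]$, depending only on $\sigma$ and $k$, such that for every initial distribution and stationary policy,*
$$Q(\pi)=Q(\pi^0)+p\sum_{x=1}^L U_x\,u(x)+o(1)\,pJ_g^\pi.\tag{9}$$
*As $\sigma\to0$, $u(L)/u(1)\to\binom{L+k-1}{k}$. If $k=1$, then $u(x)=1-(1+\sigma)^{-x}$. If the client starts in the fade with a nonempty buffer, then $Q(\pi^0)=o(1)$.*

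The lemma is proved in Appendix A.4.

*Proof of Theorem 4.* Let $\pi^L$ give priority only at $(L,0,0)$. In each part we take $K=J_g^{\pi^L}$, which is positive because this state is reachable. By (9),
$$Q^*(K)\ge Q(\pi^0)+pK\big(u(L)-o(1)\big).\tag{10}$$
All upper bounds below are affine in $J_g^\pi$, so they hold for mixtures as well. For (a) and (b), fix $\sigma$ with $Ru(1)<u(L)$.

(a) We show that a monotone policy spends almost all of its priority in the fade at level $1$. Write $d=d^\pi$. From $(1,0,j)$ with $j\ge1$, either action leads to $(1,0,j-1)$ with probability $\eta(1-o(1))$. Thus $d(1,0,j-1)\ge(\eta/2)\,d(1,0,j)$, and so
$$d(1,0,j)\le(2/\eta)^j\,d(1,0,0).$$

A visit to $(x,0,0)$ with $x\ge2$ must be preceded by an upward move from some state $(1,0,j)$. That move has probability at most $\eta$, independently of the future of the channel. To reach the fade from $j$, the channel needs $j$ backward steps. Its expected discounted time in the fade is therefore at most $\sum_n\gamma^n\binom nj\eta^j\le\eta^j\zeta^{-j-1}$. Hence
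$$d(x,0,0)\le\sum_{j=0}^k\eta\cdot\eta^j\zeta^{-j-1}d(1,0,j)\le\eta\Big(\sum_{j=0}^k2^j\zeta^{-j-1}\Big)d(1,0,0).$$

For monotone $\pi$ we have $\pi_x\le\pi_1$, and so $U_x\le o(1)U_1$ for $x\ge2$. Now (9) gives
$$Q(\pi)\le Q(\pi^0)+pJ_g^\pi\big(u(1)+o(1)\big).$$
At budget $RK$, this bound is strictly smaller than (10).

(b) Start at $(L,0,0)$ with probability $\varrho\le1/2$ and at $(1,0,0)$ otherwise. Then $pK=\varrho+o(1)$, and (10) gives $Q^*(K)\ge\varrho u(L)-o(1)$.

First set $\eta=0$. In the fade, priority holds the buffer fixed and ordinary service lowers it by one. Each level is entered at most once. The expected discounted number of priority slots at level $x$, counted from entry, is
$$n_x=\frac{\pi_x}{1-\gamma(1-p)\pi_x},$$
which increases with $\pi_x$. Only a client that starts at $L$ visits the levels $x\ge2$, and the fade has mean length $1/p$.

Restoring $\eta>0$ changes each transition law by $O(\eta)$ in total variation. It therefore changes each $U_x$ by $O(\eta/\zeta^2)$. Consequently,
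$$pU_1\ge(1-\varrho)pn_1-o(1),\qquad pU_x\le\varrho\,pn_x+o(1)\ \ (x\ge2),\qquad p\sum_{x\ge2}U_x\le\varrho+o(1).\tag{11}$$

For monotone $\pi$ we have $n_x\le n_1$, so $pU_x\le2\varrho\,pJ_g^\pi+o(1)$ for $x\ge2$. By (9),
$$Q_{\rm mon}(K)\le\varrho\big(u(1)+2L\varrho\big)+o(1).$$
It suffices to fix $\varrho$, before choosing $p$, so that $R(u(1)+2L\varrho)<u(L)$.

(c) Take $k=1$ and the initial distribution of (b) with $\varrho=1/2$. Note that $u(x)\le\min\{1,\sigma x\}$. Let $Y=p\sum_{x\ge2}U_xu(x)$. We claim that every threshold or logistic policy satisfies
$$Y\le pU_1+\sqrt\sigma+o(1).\tag{12}$$

For a threshold policy there are two cases. If $\pi_1=0$, then $Y=0$. If $\pi_1=1$, then $pn_1=1-o(1)$, and (12) follows from (11).

For a logistic policy with $f=f(0,0)$, we have $1/n_x=e^{x-f}+1-\gamma(1-p)$. If $e^{1-f}\le p\sqrt\sigma$, then $pn_1\ge1-\sqrt\sigma-o(1)$, and (12) again follows from (11). Otherwise $pn_x\le e^{1-x}/\sqrt\sigma$, and
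$$Y\le\frac{\sqrt\sigma}{2}\sum_{x\ge2}xe^{1-x}+o(1)\le\sqrt\sigma+o(1).$$
This proves (12).

Adding (12) to $Y\le p\sum_{x\ge2}U_x$ gives $2Y\le pJ_g^\pi+\sqrt\sigma+o(1)$. Since $pK=\frac12+o(1)$, equations (9) and (10) yield
$$Q_{\rm soft}(K)\le\frac14+\frac{\sigma+\sqrt\sigma}{2}+o(1),\qquad Q^*(K)\ge\frac{1-(1+\sigma)^{-L}}{2}-o(1).$$
Choose $\sigma$ small, then $L$ large, and then $p,\zeta,\eta$. ∎

**Remark:** The concave function $Q_{\rm soft}$ is continuous at $K>0$. So on the instance of (c), no algorithm whose iterates are threshold or logistic policies can drive both its average optimality gap and its constraint violation to zero. The convergence analysis in [1] updates a separate logit for every state, and nothing here contradicts it in that form. What fails is the reduction of those logits to one threshold per stall count and channel state.

## 5 Conclusion

Channel memory sets a limit on threshold structure in the streaming CMDP. On positively correlated two-state channels, one extra cutoff per stall count restores optimality. Omitting it costs exactly a factor $L$ in the worst case for the first-stall QoE. On richer channels, the optimal actions can follow any finite pattern, and the worst-case factor is at least $\binom{L+H-2}{H-1}$.

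**Limitations:** We treat the relaxed budget analyzed in [1], not the per-slot constraint. Theorem 3 is proved only for the first-stall cost. The examples are worst-case constructions: Theorem 2 uses large buffers and nearly critical rates, while Theorem 4 uses $\beta$ close to one and small budgets. We do not know whether the binomial bound is tight for $H\ge3$.

## A Appendix

### A.1 Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 1.* We suppress $h$. For $1\le x<L$, subtracting (3) at $x$ from (3) at $x+1$ gives
$$v(x)=\delta\big[m(x)+F(m(x+1))-F(m(x))\big].$$
All slopes of $F$ lie in $[0,1]$, which gives (5). For $x=L$, take $\nu_L=1$, so that both sides of (5) vanish.

Taking differences in (5) gives
$$v(x-1)-v(x)=\delta\big[(1-\nu_{x-1})\big(m(x-1)-m(x)\big)+\nu_x\big(m(x)-m(x+1)\big)\big].$$
By (2), this is (6) with
$$T(x,x-1)=\beta(1-\nu_{x-1}),\quad T(x,x)=(1-\beta)(1-\nu_{x-1})+\beta\nu_x,\quad T(x,x+1)=(1-\beta)\nu_x.$$
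The term with $D(L+1)=0$ is omitted. A complete column $z$ sums to
$$\beta(1-\nu_z)+(1-\beta)(1-\nu_{z-1})+\beta\nu_z+(1-\beta)\nu_{z-1}=1.$$
Columns near the boundary lack some of these nonnegative terms. ∎

*Proof of Lemma 2.* Let $\varpi>0$ be the stationary distribution of $P$. Put $e(x)=v(x-1)-v(x)$, so that $D(x)=Pe(x)$.

(a) Here $D(x)=\sum_h\varpi(h)e(x,h)$ does not depend on $h$. By (6), $D(x)=\delta\sum_z\bar T(x,z)D(z)$ for $x\ge2$, where $\bar T=\sum_h\varpi(h)T_h$.

Suppose that a maximal run of positive entries misses $x=1$, and let $\Sigma>0$ be its sum. Its neighbors are nonpositive. Summing the equation over the run gives $\Sigma\le\delta\Sigma$, a contradiction. The same holds for negative runs. So $D$ does not take both signs.

(b) With $\kappa=\det P\in(0,1)$, we have $P=\kappa I+(1-\kappa)\mathbf 1\varpi$ and $\varpi D(x)=\varpi e(x)$. So for $x\ge2$,
$$D(x,h)=\kappa\delta\sum_zT_h(x,z)D(z,h)+(1-\kappa)\sum_{h'}\varpi(h')D(x,h').\tag{13}$$

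View the pairs $(x,h)$ with $1\le x\le L$ as a ladder graph. Its edges join consecutive levels in the same channel state, and the two channel states at the same level. Let $\mathcal C$ be a connected component of $\{D>0\}$ that misses level $1$, and put $\Sigma=\sum_{\mathcal C}\varpi(h)D(x,h)>0$.

Multiply (13) by $\varpi(h)$ and sum over $\mathcal C$. Terms on the right that come from outside $\mathcal C$ are nonpositive and can be dropped. The column sums of $T_h$ are at most one, and $\varpi$ sums to one. Hence
$$\Sigma\le\kappa\delta\Sigma+(1-\kappa)\Sigma<\Sigma,$$
a contradiction. The same argument applies to $-D$. So every component of either sign meets level $1$.

If $D$ does not take both signs, both states are regular. Otherwise level $1$ has one negative vertex $(1,b)$ and one positive vertex $(1,\bar b)$, and each of the two sign sets is connected. Let $j$ be the largest level met by both sets. Then every level up to $j$ has one vertex of each sign. A connected set that meets two consecutive levels contains an edge between them, so the negative vertex stays in state $b$ up to level $j$.

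Beyond $j$, at most one sign occurs. If no positive entry occurs there, both states are regular. Otherwise $j<L$ and (7) holds. ∎

### A.2 Proof of Lemma 3

Rescale $\psi$ by a positive constant so that $\|(I-P)\psi\|\le1$, in the maximum norm. For small $\varepsilon>0$, set
$$\mu_2=\beta-\varepsilon+\varepsilon(I-P)\psi,\qquad\mu_1=\mu_2+3\varepsilon,\qquad\lambda=3.$$
These rates are admissible. Let $\Lambda(x,h)=x/\varepsilon+\psi(h)$. For both actions, direct substitution gives
$$1-\lambda\mathbf 1\{a=1\}+\mathbb E\,\Lambda(x+A-B,h')=\Lambda(x,h).\tag{14}$$

We first bound $\Psi=\Phi-\Lambda$, with $\Phi$ normalized as in (4). The function $\Lambda+\|\psi\|$ is nonnegative and increasing in $x\ge0$. By (14) it is a supersolution of the Bellman equation for every $L$ and $\delta$. Hence $\Psi\le\|\psi\|$.

For a lower bound, use action $2$ with an unlimited buffer and no termination, and let $\tau_0$ be the time at which the buffer empties. By (14), the process $t+\Lambda(x_t,h_t)$ stopped at $\tau_0$ is a martingale with bounded increments. This gives $\mathbb E\min\{t,\tau_0\}\le\Lambda(x,h)+\|\psi\|$, so $\mathbb E\tau_0<\infty$. Optional stopping then gives
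$$\mathbb E\tau_0=\Lambda(x,h)-\mathbb E\psi(h_{\tau_0})\ge\Lambda(x,h)-\|\psi\|.$$

The optimal value $\Phi$ is at least the value of always using action $2$. By Fatou's lemma, $\liminf\Phi(x,h)\ge\mathbb E\tau_0$ as $L\to\infty$ and $\delta\to1$. For each $\varepsilon$ we can therefore choose $L>1/\varepsilon$ and $\delta\in(1-\varepsilon^3,1)$ such that
$$|\Psi(x,h)|\le\|\psi\|+1\qquad\text{for }0\le x\le1/\varepsilon.$$
Take $\gamma=1-\alpha=\sqrt\delta$.

Now fix $x\ge1$ and let $\varepsilon\to0$. Near level $x$ we have $\Phi=O(1/\varepsilon)$, so discounting changes the Bellman equation by $O(\varepsilon^2)$. Subtracting (14) gives
$$\Psi(x,h)=\max_a\mathbb E\,\Psi(x+A-B,h')+O(\varepsilon^2),\qquad\Psi(0,\cdot)=-\psi.$$
Both service rates tend to $\beta$. So every pointwise subsequential limit of $\Psi$ is bounded, and is harmonic on $x\ge1$ for the symmetric walk run alongside the independent channel.

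From level $x$, this walk reaches $0$ after a sum of $x$ independent copies of $\tau$, which is finite almost surely. Bounded optional stopping identifies every such limit as $-\Gamma^x\psi$. Hence $\Psi(x)\to-\Gamma^x\psi$ and
$$w(x)-1/\varepsilon\to(I-\Gamma)\Gamma^xP\psi.$$
Since $\theta_h=1/(\delta\varepsilon)=1/\varepsilon+O(\varepsilon^2)$, we conclude that $m(x,h)-\theta_h\to\chi_\psi(x,h)$. For small $\varepsilon$, the signs agree at all the finitely many pairs $(x,h)$ with $x\le\ell$ and $\chi_\psi(x,h)\ne0$. ∎

### A.3 Proof of Lemma 4

The set $I(0,b)$ is not an initial segment, so $b$ is not regular and (7) holds. Write $W,w,m,\theta,\mu_a$ for the quantities in state $b$, and $\bar W,\bar w$ for those in state $\bar b$. By (7), $w$ increases on $\{0,\dots,j\}$ and is nonincreasing afterwards, while $\bar w$ is nonincreasing. By (4), $W(0)=\bar W(0)=0$ and $w(0)>0$.

By (2), $m$ is nonincreasing from level $j+1$ on. Since $m(z)>\theta\ge m(x)$, we have $x\le j$. Therefore
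$$0<w(x-1)\le m(x)\le\theta.$$
Also $w(j)\ge m(z)>\theta\ge w(L)$. So there is a level $\bar x\in\{j+1,\dots,L\}$ with
$$w(\bar x-1)>\theta\ge w(\bar x).$$

Define $S(i)=1+\delta W(i)-\Phi(i,b)$ for $0\le i\le L$. We compare $S$ at $x$ and $\bar x$, using two expressions for it. First, (3) and (4) give
$$S(i)=\delta\big[\beta w(i-1)-F_b(m(i))\big],\qquad i\ge1.\tag{15}$$
Second, inverting $P$ gives $\Phi(\cdot,b)=\big(P(\bar b,\bar b)W-P(b,\bar b)\bar W\big)/\det P$. Since $0<\det P\le P(\bar b,\bar b)$,
$$S=1+C_1\bar W-C_2W\qquad\text{with }C_1,C_2>0.\tag{16}$$

*Step 1: the two endpoint values.* At $x$, we have $F_b(m(x))=\mu_2m(x)$. So (15) gives
$$S(x)\le\delta(\beta-\mu_2)\,m(x).\tag{17}$$
At $\bar x$, we have $F_b(m)=\mu m-(\mu-\mu_2)\theta$ for some $\mu\in\{\mu_1,\mu_2\}$. Hence
$$S(\bar x)=\delta\big[\beta(1-\mu)w(\bar x-1)-\mu(1-\beta)w(\bar x)+(\mu-\mu_2)\theta\big]\ge\delta(\beta-\mu_2)\,\theta.\tag{18}$$

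*Step 2: $\beta>\mu_2$.* By (16), the increments $S(i+1)-S(i)=C_1\bar w(i)-C_2w(i)$ are nonincreasing for $0\le i\le j$. The last of them equals $\delta w(j)-v(j,b)$. This is nonnegative by (5), because $w(j)$ is the maximum of $w$. So $S(x)\ge S(0)=1$. Since $m(x)>0$, inequality (17) forces $\beta>\mu_2$.

*Step 3: comparison.* We have $w(i)\le w(x-1)$ for $i<x$, and $w(i)\ge w(x-1)$ for $x\le i<\bar x$. Thus $W(\bar x)/\bar x\ge W(x)/x$. Concavity gives $\bar W(\bar x)/\bar x\le\bar W(x)/x$. By (16),
$$S(\bar x)/\bar x\le S(x)/x.$$
Combining this with (17), (18) and Step 2 gives $\theta/\bar x\le m(x)/x$. The lemma follows because $\bar x\le L$. ∎

### A.4 Proof of Lemma 5

Let $V(s)\in[0,1]$ be the QoE of $\pi^0$ from state $s$, and put
$$G(s)=\gamma\big(\mathbb E[V(s')\mid s,1]-\mathbb E[V(s')\mid s,2]\big).$$
By (1),
$$Q(\pi)=Q(\pi^0)+\sum_sd^\pi(s)\pi(1|s)G(s),\qquad J_g^\pi=\sum_sd^\pi(s)\pi(1|s).$$
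To prove (9), it suffices to show that $G(x,0,0)=p(u(x)+o(1))$ for $x\ge1$, and that $G(s)=p\cdot o(1)$ at all other states.

For fixed $\zeta$, both $V$ and $G$ are continuous in $\eta$, so we may set $\eta=0$. Then $G=0$ wherever $x=0$ or $y=1$. In channel states $j\ge1$ we have $|G|\le\zeta q_j=p\cdot o(1)$. It remains to treat the fade.

Write $V_j(x)=V(x,0,j)$ for $x\ge1$, and put $V_j(0)=0$, the value after a stall. For $j\ge1$, expand the one-step equation $V=\zeta+\gamma\mathbb E V(s')$ to first order in $\zeta$. The resulting system is triangular. It shows that $V_j(x)\to u_j(x)$ as $\zeta\to0$, where $u_j(0)=0$ and
$$(1+q_k)\,u_k(x)=1+q_ku_k(x-1),$$
$$(1+\sigma+1/q_j)\,u_j(x)=1/q_j+u_j(x-1)+\sigma u_{j+1}(x),\qquad1\le j<k.$$

The first equation gives $u_k(x)=1-(1+\sigma)^{-x}$, which is asymptotic to $\sigma x$ as $\sigma\to0$. For $j<k$ we have $1/q_j\le\sigma^{k+1}$. Induction downward on $j$ and upward on $x$, using Pascal's rule, gives
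$$\lim_{\sigma\to0}\frac{u_j(x)}{\sigma^{k-j+1}}=\binom{x+k-j}{k-j+1}.$$
We take $u=u_1$, which has the stated properties.

In the fade, ordinary service lowers the buffer in every slot. Hence
$$V_0(x)=\zeta+\gamma\big[(1-p)V_0(x-1)+pV_1(x-1)\big].$$
It follows that $V_0(x)\le L(p+\zeta)=o(1)$, which is the last claim of the lemma. Priority holds the buffer fixed, so
$$G(x,0,0)=\gamma\big[(1-p)V_0(x)+pV_1(x)\big]-\big(V_0(x)-\zeta\big)=p\big(V_1(x)-V_0(x)\big)+O(\zeta).$$
The right-hand side equals $p(u(x)+o(1))$. ∎
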